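# Partially Observable RL with Approximately Low Rank: Exponential Lower Bounds and a Sharp Trade-off for B-Stable PSRs

Claude

*Autonomous unpublished manuscript*

## Abstract

A B-stable Predictive State Representation (PSR) can be learned with a number of episodes linear in its rank (Chen, Bai and Mei, 2022). Rank is fragile, since observations of tiny total probability can make it exponentially large, and that work suggests relaxing it to an effective dimension. In fully observable MDPs, approximate rank can indeed replace rank.

This paper shows that the replacement fails under partial observability. We construct 2-stable PSRs with three actions whose rank at **every** precision $\eta$ is $(2/\eta)^{O(\log^3H)}$, but which need $\Omega(2^H)$ episodes to reach inverse-polynomial accuracy. When the rank-$d$ approximation error decays as $d^{-\beta}$, the exponent of $1/\varepsilon$ in the sample complexity is at least $\exp(\Omega(\beta^{-1/3}))$ as $\beta\to0$, whereas it is at most $2+1/\beta$ in MDPs. We also determine what approximate rank at a single precision does provide: with $T$ episodes, the approximation error is amplified by $(H/\log T)\sqrt{1+d/\log T}$, up to the stability parameters and logarithmic factors in the problem size. All lower bounds hold for a known, finite model class that contains the truth.

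## 1 Introduction

Sample-efficient learning in partially observable environments requires structure. Chen, Bai and Mei (2022), henceforth CBM, showed that two properties suffice. The first is *B-stability*: the whole future is a bounded linear function of the probabilities of certain core tests. The second is *low rank*: these probabilities lie in a $d$-dimensional space. For a finite model class $\Theta$, their bound for finding an $\varepsilon$-optimal policy is

$$
O\big(dAU_AH^2\Lambda^2\log(|\Theta|/\delta)/\varepsilon^2\big) \tag{1}
$$

episodes. Here $A$ counts actions, $U_A$ counts the action sequences in the core tests, $H$ is the horizon, and $\Lambda$ is the stability parameter.

Stability is a norm bound, but rank is an exact algebraic condition that gives a direction of negligible weight the same cost as any other. In a footnote to their Definition 3, CBM propose that it could be weakened, for example to an effective dimension. The natural guess is that $d$ in (1) can be replaced by the rank at some precision $\mathrm{poly}(\varepsilon/(H\Lambda U_A))$. This guess is correct for MDPs.

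We show that it is false for B-stable PSRs, and we quantify what remains true. Let $w_d$ be the error, in total variation under all policies, of the best rank-$d$ approximation to the dynamics (Definition 2). Our contributions are as follows; see also Table 1.

- **Low approximate rank at all precisions does not suffice** (Section 4.1). Quasi-polynomial approximate rank is compatible with a sample complexity of $\Omega(2^H)$. Under the power law $w_d\lesssim d^{-\beta}$, the exponent of $1/\varepsilon$ grows faster than any polynomial in $1/\beta$.
- **A sharp trade-off at one precision** (Section 4.2). If $w_d\le\eta$, the best error attainable with roughly $2^L$ episodes is of order $\Lambda\sqrt{U_A}\,\eta\,(H/L)\sqrt{1+d/L}$. The two bounds match up to a constant factor in the error and a logarithmic factor in the logarithm of the number of episodes.
- **An exactly unbiased equality test with light-tailed messages** (Section 5). This is the main technical ingredient. It allows a combination lock to be B-stable and highly compressible at once.

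**Table 1.** What approximate rank provides. We take $A,U_A,\Lambda=O(1)$ and $\log|\Theta|\le H$. In the second row, errors are capped at a constant and $H$ is at least logarithmic in the number of episodes.

| Assumption | Quantity | MDPs | B-stable PSRs |
|---|---|---|---|
| $w_d=0$ | episodes | $\mathrm{poly}(d,H,1/\varepsilon)$ | $\mathrm{poly}(d,H,1/\varepsilon)$ (CBM) |
| $w_d\le\eta$ | error with polynomially many episodes | $O(H\eta)$ | $\tilde\Theta(H\sqrt d\,\eta)$ (Theorems 7, 8) |
| $w_d\le2d^{-\beta}$ for all $d$, small $\beta$ | exponent of $1/\varepsilon$ | $\le2+1/\beta$ | $\ge\exp(\Omega(\beta^{-1/3}))$ (Theorem 5) |
| $\eta$-rank $(2/\eta)^{O(\log^3H)}$ for all $\eta$ | episodes for $\varepsilon=H^{-12}$ | $H^{O(\log^3H)}$ | $\Omega(2^H)$ (Corollary 6) |

### 1.1 Related work

**Learning PSRs.** Polynomial guarantees for PSRs are given by Zhan et al. (2022), CBM, Liu et al. (2022) and Huang et al. (2023), all in terms of exact rank. The closest lower bounds are those of Chen et al. (2023) for revealing POMDPs. They concern the polynomial factors in (1) and do not address approximate rank. Our instances use the combination lock (Krishnamurthy et al., 2016), and borrow from Chen et al. (2023) a revealing action that ends the episode.

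**Approximate linear structure.** Amplification of errors by $\sqrt d$ is known for misspecified linear bandits and value functions (Du et al., 2020; Lattimore et al., 2020). Theorem 7 adapts their nearly orthogonal vectors to a realizable, stable setting. The tensor powers in Theorem 8 follow Alon (2009) and Barvinok (2014). Our MDP baseline is a routine use of coverability (Xie et al., 2023), included only for comparison.

**Widths and simulation.** DeVore et al. (2013) show that greedy reduced bases in a Banach space can lose a factor $\sqrt d$ against Kolmogorov widths, which parallels the threshold $\beta>1/2$ in Corollary 9. Their examples use unit vectors in $\ell_\infty$, which are compressible at every scale. Stability ties our problem to $\ell_1$, where unit vectors are not compressible, so Theorem 5 needs a different construction. It is inspired by the link between analyticity and fast Bernoulli factories (Nacu and Peres, 2005). It also uses the classical construction of bump functions by repeated convolution (Hörmander, 1983, §1.3).

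## 2 Preliminaries

**Decision processes.** The observation space $\mathcal O$ and action space $\mathcal A$ are finite, with $|\mathcal A|=A$. A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. Under model $\theta$ and policy $\pi$, its probability is $\mathbb P^\pi_\theta(\tau_h)=\pi(\tau_h)\mathbb P_\theta(\tau_h)$, where the two factors collect the action and observation probabilities. Rewards are known functions of $(h,o_h,a_h)$, and the total reward lies in $[0,1]$. We identify randomized policies with mixtures of deterministic ones.

**Future vectors.** Let $Y_h$ be the space of real vectors indexed by futures $\tau_{h:H}$, with $Y_{H+1}=\mathbb R$. It carries the norm

$$
\|y\|_\Pi=\max_\pi\sum_{\tau_{h:H}}\pi(\tau_{h:H})\,|y(\tau_{h:H})|,
$$

where $\pi$ starts at step $h$. The *future vector* of a history is $y_\theta(\tau_{h-1})=[\mathbb P_\theta(\tau_{h:H}\mid\tau_{h-1})]_{\tau_{h:H}}\in Y_h$. It has norm one for reachable histories and is set to zero otherwise.

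**PSRs.** A test is a sequence $(o_h,a_h,\dots,o_{h'})$ ending in an observation. Given test sets $\mathcal U_h$, the *predictive state* is $q(\tau_{h-1})=[\mathbb P(t\mid\tau_{h-1})]_{t\in\mathcal U_h}$. The set $\mathcal U_{H+1}$ consists of one dummy test. Let $\mathcal U_{A,h}$ be the set of action sequences in $\mathcal U_h$, possibly including the empty one, and let $U_A=\max_h|\mathcal U_{A,h}|$.

A *B-representation* is a family of matrices $\mathbf B_h(o,a)$ such that, for all histories,

$$
\mathbf B_h(o_h,a_h)\cdots\mathbf B_1(o_1,a_1)\,q(\emptyset)=\mathbb P(\tau_h)\,q(\tau_h).
$$

One exists exactly when the process is a PSR with core tests $(\mathcal U_h)$ (CBM, Proposition B.1). Define

$$
\mathcal B_{H:h}q=[\mathbf B_H(o_H,a_H)\cdots\mathbf B_h(o_h,a_h)q]_{\tau_{h:H}},
$$

so that $\mathcal B_{H:h}\,q(\tau_{h-1})=y(\tau_{h-1})$.

**Definition 1 (B-stability; CBM).** A PSR is $\Lambda$-stable, for $\Lambda\ge1$, if some B-representation satisfies $\|\mathcal B_{H:h}q\|_\Pi\le\Lambda\|q\|_*$ for all $h$ and all $q\in\mathbb R^{\mathcal U_h}$. Here

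$$
\|q\|_*=\max\Big\{\Big(\sum_{\mathbf a\in\mathcal U_{A,h}}\Big(\sum_{\mathbf o}|q(\mathbf o,\mathbf a)|\Big)^2\Big)^{1/2},\ \max_\pi\sum_{t\in\overline{\mathcal U}_h}\pi(t)|q(t)|\Big\}\le\|q\|_1,
$$

and $\overline{\mathcal U}_h$ contains the core tests that are not proper prefixes of other core tests.

**Learning goal.** Model classes are finite and share known core tests. We write $T(\Theta,\varepsilon)$ for the least number of episodes with which some algorithm outputs an $\varepsilon$-optimal policy with probability at least $2/3$, for every true model in $\Theta$.

## 3 PSRs with approximately low rank

### 3.1 The width condition

We measure approximate rank by the Kolmogorov widths of the future vectors.

**Definition 2 (Width).** The $d$-th width of a model is

$$
w_d(\theta)=\max_{h\in[H]}\ \min_{V\subseteq Y_h,\ \dim V\le d}\ \max_\pi\ \mathbb E^\pi_\theta\big[\operatorname{dist}_\Pi(y_\theta(\tau_{h-1}),V)\big].
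$$

The *uniform width* $\bar w_d\ge w_d$ takes a maximum over histories in place of the expectation. The $\eta$-rank is the least $d$ with $w_d\le\eta$. For a class, each quantity is maximized over its models.

The condition $w_d=0$ says exactly that the PSR rank is at most $d$. Our upper bounds assume only that $w_d$ is small, while our hard instances have small $\bar w_d$. By Lemma D.1, their predictive states also have width at most $\sqrt{U_A}\,\bar w_d$ in the norm $\|\cdot\|_*$, and hence in the Euclidean norm.

### 3.2 Relation with fully observable RL

Call a model an MDP if the law of $o_{h+1}$ depends on the history only through $(h,o_h,a_h)$.

**Example 3 (Rare observations).** Suppose an MDP has positive integer observations with $\mathbb E[o_h^\beta\mid\tau_{h-1}]\le C$. Its rank can be arbitrarily large. Discarding the observations above $d$ shows, by Markov's inequality, that $\bar w_d\le Cd^{-\beta}$.

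In MDPs, approximate rank can simply be substituted for rank.

**Proposition 4 (Baseline for MDPs).** If $\Theta$ is a class of MDPs with $w_d\le\varepsilon/(24H)$, then $T(\Theta,\varepsilon)=O(dAH^2\log(2|\Theta|)/\varepsilon^2)$.

In particular, the decay $w_d=O(d^{-\beta})$ gives $O_\beta(A(H/\varepsilon)^{2+1/\beta}\log(2|\Theta|))$ episodes. The proof is in Appendix E.

## 4 Learning B-stable PSRs with approximately low rank

### 4.1 Lower bound under decay at every scale

**Theorem 5 (Main lower bound).** Let $J\ge4$ and $n\ge12J$ be integers. Put $\beta=(28J)^{-3}$ and $L=2^{J-4}n$. For every $H\ge L+1$ there is a class $\Theta$ of $2^L$ PSRs, each 2-stable with $A=3$ and $U_A=2$, such that

$$
\bar w_d\le2d^{-\beta}\qquad\text{for all }d\ge1,
$$

and the following hold.

- **(a)** If $H=L+1$ and $\varepsilon=2^{-n}$, then $T(\Theta,\varepsilon)\ge\frac13\,\varepsilon^{-2^{J-4}}-1$.
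- **(b)** If $H=2^nL+1$, then $T(\Theta,0.4)\ge\frac13\,2^{L-n}-1$.
- **(c)** The observations can be labeled by distinct positive integers so that $\mathbb E_\theta[o_h^\beta\mid\tau_{h-1}]\le3$ for every model and reachable history.

Fix $J$ and let $n\to\infty$. In (a), both $H$ and $\log|\Theta|$ are $O(\log(1/\varepsilon))$. Any guarantee of the form $\mathrm{poly}(H,\log|\Theta|)\,\varepsilon^{-a}$ under decay $d^{-\beta}$ must therefore have

$$
a\ \ge\ 2^{\lfloor\beta^{-1/3}/28\rfloor-4}\qquad\text{whenever }\beta\le112^{-3}.
$$

Part (b) forces the same growth in the exponent of $H$ at constant accuracy. Part (c) shows that the moment condition of Example 3 does not prevent this. The constants have not been optimized.

Letting $\beta$ decrease slowly with $H$ gives an exponential lower bound.

**Corollary 6 (Approximate rank cannot replace rank).** For infinitely many $H$ there is a class of $2^{H-1}$ PSRs, each 2-stable with $A=3$ and $U_A=2$, whose $\eta$-rank is at most $\lceil(2/\eta)^{(28\log_2H)^3}\rceil$ for every $\eta\in(0,1]$, and for which

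$$
T(\Theta,H^{-12})\ge2^H/6-1 .
$$

*Proof.* Take $n=12J$ in Theorem 5(a). Then $H\ge2^J$, so $1/\beta\le(28\log_2H)^3$ and $2^{-n}\ge H^{-12}$. ∎

Thus no polynomial in the parameters of (1) is a valid bound once the rank is replaced by the $\eta$-rank. This holds for any precision with $\log(1/\eta)=o(H/\log^3H)$, which is far finer than inverse-polynomial.

### 4.2 A sharp trade-off at a single scale

Suppose now that we know only that $w_d\le\eta$ for one pair $(d,\eta)$. For an integer $L\ge1$, define

$$
\mathcal E_L=\Lambda\sqrt{U_A}\cdot\eta\cdot\frac HL\sqrt{1+\frac dL}. \tag{2}
$$

**Theorem 7 (Lower bound).** Let $d\ge7$, $\eta\in(0,1/2]$, $\Lambda\ge2$, $U_A\ge2$ and $1\le L<H$. There is a class of $2^L$ PSRs, each $\Lambda$-stable with $A=U_A+1$ and $\bar w_d\le\eta$, such that

$$
T\big(\Theta,\ \min\{1,\mathcal E_L\}/640\big)\ge2^L/(3H)-1 .
$$

**Theorem 8 (Upper bound).** Let $\Theta$ be a class of $\Lambda$-stable PSRs with $w_d\le\eta$, where $\eta\in(0,1]$. Let $L\in[H]$ and $\delta\in(0,1/2]$. With

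$$
O\big(H^2U_A^2A^{2L}\eta^{-4L-1}\log(|\Theta|/\delta)\big)
$$

episodes, the All-Policy Model-Estimation E2D algorithm returns a model $\hat\theta$ such that, with probability at least $1-\delta$,

$$
\max_\pi D_{\rm TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_{\theta^\star})\le145\,\mathcal E_L .
$$

An optimal policy of $\hat\theta$ is then $290\,\mathcal E_L$-optimal.

To compare the two theorems, put $\rho=\Lambda\sqrt{U_A}H\eta/\varepsilon$ with $\varepsilon\le1/640$. The equation $\mathcal E_L\asymp\varepsilon$ has the solution

$$
L\asymp\rho+(d\rho^2)^{1/3}.
$$

Suppose this quantity lies between $C\log H$ and $H/C$ for a large constant $C$. Then it is the logarithm of the worst-case sample complexity over classes with $\log|\Theta|\le H$, up to a factor $O(\log(AU_AH/\eta))$.

Taking $L=1$ gives a positive result for fast decay.

**Corollary 9.** If $\Theta$ is $\Lambda$-stable and $w_d\le2d^{-\beta}$ for all $d$, with $\beta>1/2$, then for $\varepsilon\le1$,

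$$
T(\Theta,\varepsilon)=O_\beta\Big(H^2U_A^2A^2\big(\Lambda\sqrt{U_A}H/\varepsilon\big)^{10\beta/(2\beta-1)}\log(2|\Theta|)\Big).
$$

*Proof.* Choose the least $d$ with $580\sqrt2\,\Lambda\sqrt{U_A}Hd^{1/2-\beta}\le\varepsilon$. Apply Theorem 8 with $L=1$ and $\eta=2d^{-\beta}$. ∎

## 5 Overview of techniques

The lower bounds are built from the following object.

**Definition 10 (Equality sketch).** An equality sketch of length $L$ and bound $W$ consists of a finite set $\Sigma$ on which the group $\mathbb F_2^L$ acts, a distribution $\nu$ on $\Sigma$, and a function $u:\Sigma\to[-W,W]$, such that

$$
\mathbb E_{\sigma\sim\nu}[u(x\cdot\sigma)]=\mathbb 1\{x=0\}\qquad\text{for all }x\in\mathbb F_2^L. \tag{3}
$$

In communication terms, a sender holding $x$ transmits the random symbol $x\cdot\sigma$. A receiver holding $\theta$ obtains a bounded and *exactly* unbiased estimate of $\mathbb 1\{x=\theta\}$.

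**Step 1: From sketches to stable PSRs.** Take a combination lock with password $\theta$. Add a probe action that ends the episode and emits a sketch of the bits typed so far. The probe says nothing about $\theta$, so the lock stays hard. By (3), however, the probability of opening the lock is a bounded linear function of the probe's output distribution, so the process is B-stable. Its widths are controlled by the tail of $\nu$ (Proposition B.1).

**Step 2: Sketches with light tails.** Encode $x$ by a word $z\in\{\pm1\}^m$, with $m=16L$, whose mean $\bar z$ equals $1$ if $x=0$ and is at most $1/2$ otherwise. A symbol reveals $z$ on a random set $S$ of coordinates. We write a bump function of $\bar z$ as a sum of functions $G_S$, each depending only on $S$, and draw $S$ with probability proportional to $\|G_S\|_\infty$.

Write $m=2^Jn$. A $d^{-\beta}$ tail amounts to charging a factor $e^{\beta J}$ for each revealed coordinate. Under this charge, the Fourier mode $e^{\mathrm i\lambda\bar z}$ costs only $\exp(O(\sqrt{\beta J}\,|\lambda|))$. A compactly supported bump can have Fourier decay $\exp(-\Omega(|\lambda|/J))$ over the $J$ dyadic scales from $n$ to $m$. The decay wins when $\beta J^3$ is small, which gives $W\le2^n$ for a password of length $2^{J-4}n$ (Proposition C.1).

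**Step 3: Decoupling with a residual.** For the upper bound, we apply CBM's telescoping argument over blocks of $L$ steps and explore each block exhaustively. This yields the factor $H/L$. We then prove a decoupling inequality that tolerates the residual outside the $d$-dimensional space (Proposition D.2). Reweighting histories by their residual handles the expectation in Definition 2, and $L$-th tensor powers reduce the loss from $\sqrt d$ to $\sqrt{1+d/L}$.

## 6 Conclusion

The rank in the guarantee for B-stable PSRs cannot be replaced by approximate rank, even when the approximate rank is controlled at every precision. With polynomially many episodes, the dimension that can be used in general is the least $d$ for which $\sqrt d\,w_d$ is small.

One question remains open. For a fixed $\beta\le1/2$, we do not know whether the decay $w_d\lesssim d^{-\beta}$ permits any polynomial sample complexity. Theorem 5 shows that the degree of such a polynomial would be at least $\exp(\Omega(\beta^{-1/3}))$.

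## A Technical tools

Let $D_{\rm H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $D_{\rm TV}\le D_{\rm H}$. Both $D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)$ and $D_{\rm H}^2(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)$ are linear under mixtures of $\pi$, because $\pi(\tau_H)$ factors out of each summand.

**Theorem A.1** (Chen, Mei and Bai, 2022, as restated in CBM, Theorem F.3). For a finite class $\Theta$ and $\gamma>0$, let

$$
\zeta_\gamma=\sup_{\hat\mu}\inf_{\pi_{\exp},\,\mu_{\rm out}}\sup_{\theta,\pi}\Big\{\mathbb E_{\bar\theta\sim\mu_{\rm out}}D_{\rm TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\bar\theta})-\gamma\,\mathbb E_{\bar\theta\sim\hat\mu}D^2_{\rm H}(\mathbb P^{\pi_{\exp}}_\theta,\mathbb P^{\pi_{\exp}}_{\bar\theta})\Big\},
$$

where $\hat\mu,\mu_{\rm out}$ are distributions on $\Theta$ and $\pi_{\exp}$ is a randomized policy. After $T$ episodes, All-Policy Model-Estimation E2D returns $\hat\theta\in\Theta$ such that, with probability at least $1-\delta$,

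$$
\max_\pi D_{\rm TV}(\mathbb P^\pi_{\hat\theta},\mathbb P^\pi_{\theta^\star})\le6\zeta_\gamma+\frac{60\gamma}T\big(\log|\Theta|+2\log(1/\delta)+3\big).
$$

Take $\mu_{\rm out}=\hat\mu$ and apply the minimax theorem. To prove $\zeta_\gamma\le\zeta$, it then suffices to find, for every joint law $\mu$ of $(\theta,\pi)$, a policy $\pi_{\exp}$ such that

$$
\mathbb E_\mu D_{\rm TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\bar\theta})\le\zeta+\gamma\,\mathbb E_\mu D^2_{\rm H}(\mathbb P^{\pi_{\exp}}_\theta,\mathbb P^{\pi_{\exp}}_{\bar\theta})\qquad\text{for all }\bar\theta\in\Theta. \tag{4}
$$

**Lemma A.2 (Small-bias codes; standard).** For all $L,m\ge1$ there is a group homomorphism $z:\mathbb F_2^L\to\{\pm1\}^m$ whose coordinate mean satisfies $|\bar z(x)|\le2\sqrt{L/m}$ for every $x\ne0$.

*Proof.* Let $z_k(x)=(-1)^{\langle g_k,x\rangle}$ for independent uniform $g_k\in\mathbb F_2^L$. By Hoeffding's inequality and a union bound, the failure probability is at most $2^L\cdot2e^{-2L}<1$. ∎

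## B From equality sketches to B-stable PSRs

**Proposition B.1.** Fix an equality sketch of length $L$ and bound $W$. Let $H\ge L+1$ and $U\ge1$ be integers, let $\Lambda\ge2$, and put

$$
R=\lfloor(H-1)/L\rfloor,\qquad p=\min\{1,\ \Lambda\sqrt U/(8W)\}.
$$

There is a class $\Theta$ of $2^L$ PSRs with $A=U+2$ and $U_A=U+1$ such that:

1. every model is $\Lambda$-stable;
2. $\bar w_{2|\Sigma'|+3}\le\nu(\Sigma\setminus\Sigma')$ for every set $\Sigma'\subseteq\Sigma$ invariant under the group action;
3. $T(\Theta,\varepsilon)\ge2^L/(3R)-1$ whenever $\varepsilon\le\frac12(1-(1-p)^R)$.

### B.1 Construction

Models are indexed by $\theta\in\mathbb F_2^L$. The observations are $\mathsf{live}$, $\mathsf{win}$, $\mathsf{end}$ and the symbols of $\Sigma$. The actions are the bits $0,1$ and $\mathsf{probe}_1,\dots,\mathsf{probe}_U$. The reward is $\mathbb 1\{o_h=\mathsf{win}\}$.

The first observation is $\mathsf{live}$. After any observation other than $\mathsf{live}$, all later observations are $\mathsf{end}$. Steps $1,\dots,RL$ form $R$ rounds of length $L$, and a register $x\in\mathbb F_2^L$ is reset to zero at the start of each round. For $v\in\mathbb R^\Sigma$, write $x\cdot v$ for its push-forward under $\sigma\mapsto x\cdot\sigma$.

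Suppose $o_h=\mathsf{live}$ and $h$ is the $i$-th step of its round.

- A probe produces $o_{h+1}\sim x\cdot\nu$.
- A bit $a$ updates the register to $x+a\mathbf e_i$. If $i<L$, the next observation is $\mathsf{live}$.
- If the action is a bit and $i=L$, we say the updated register has been *entered*. If it equals $\theta$, the next observation is $\mathsf{win}$ with probability $p$. When no win occurs, the next observation is $\mathsf{live}$ if $h<RL$ and $\mathsf{end}$ if $h=RL$.

The optimal value is $V^\star=1-(1-p)^R$.

### B.2 B-representation and stability

Let $\mathcal U_h$ contain the one-step tests $(o)$ for $o\ne\mathsf{live}$. For $h\le RL$, add the tests $(\mathsf{live},\mathsf{probe}_j,\sigma)$ for all $j$ and $\sigma$. Thus $U_A=U+1$.

Write $\mathbf e_o$ for the unit vector of the test $(o)$. For $v\in\mathbb R^\Sigma$, let $\mathsf E(v)=\sum_\sigma v(\sigma)\mathbf e_\sigma$. Let $\mathsf L(v)$ have entry $v(\sigma)$ at each test $(\mathsf{live},\mathsf{probe}_j,\sigma)$ and zero elsewhere. The register is determined by the history, and

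$$
q(\tau_{h-1})=\sum_{o\ne\mathsf{live}}\mathbb P(o\mid\tau_{h-1})\,\mathbf e_o+\mathbb P(\mathsf{live}\mid\tau_{h-1})\,\mathsf L(x\cdot\nu), \tag{5}
$$

where the last term is absent for $h>RL$.

For arbitrary $q\in\mathbb R^{\mathcal U_h}$, let $q_j=q(\mathsf{live},\mathsf{probe}_j,\cdot)$ and $\bar q=\frac1U\sum_jq_j$. Define

$$
\begin{aligned}
\mathbf B_h(o,a)q&=q(o)\,\mathbf e_{\mathsf{end}} &&(o\ne\mathsf{live}),\\
\mathbf B_h(\mathsf{live},\mathsf{probe}_j)q&=\mathsf E(\bar q),\\
\mathbf B_h(\mathsf{live},a)q&=\mathsf L(a\mathbf e_i\cdot\bar q)&&(a\in\{0,1\},\ i<L),\\
\mathbf B_h(\mathsf{live},a)q&=\chi\,\mathbf e_{\mathsf{win}}+(\langle\mathbf 1,\bar q\rangle-\chi)\,s_h&&(a\in\{0,1\},\ i=L).
\end{aligned}
$$

Here $\chi=p\langle u,(\theta+a\mathbf e_L)\cdot\bar q\rangle$. The vector $s_h$ is $\mathsf L(\nu)$ for $h<RL$ and $\mathbf e_{\mathsf{end}}$ for $h=RL$. For $h>RL$ set $\mathbf B_h(\mathsf{live},\cdot)=0$. At $h=H$, read $\mathbf e_{\mathsf{end}}$ as the scalar $1$.

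If $\bar q=x\cdot\nu$, then (3) gives $\chi=p\,\mathbb 1\{x+a\mathbf e_L=\theta\}$. Together with (5), this shows in each case that

$$
\mathbf B_h(o,a)\,q(\tau_{h-1})=\mathbb P(o\mid\tau_{h-1})\,q(\tau_{h-1},o,a).
$$

By induction, these matrices form a B-representation.

Abbreviate $\mathcal B=\mathcal B_{H:h}$. For every $q$,

$$
\mathcal Bq=\sum_{o\ne\mathsf{live}}q(o)\,\mathcal B\mathbf e_o+\mathcal B\mathsf L(\bar q).
$$

Each $\mathbf e_o$ generates a deterministic sequence of observations, so its future vector has norm one. The vector $s_h$ is the predictive state after a wrong password, so its future vector also has norm one.

The norm of $\mathcal B\mathsf L(v)$ is attained by a deterministic policy. Such a policy sees only $\mathsf{live}$ until it probes or completes the round, so it types a fixed string. If it probes, it collects total absolute mass at most $\|v\|_1$. If it completes the round, it collects at most

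$$
|\chi|+|\langle\mathbf 1,v\rangle-\chi|\le(1+2pW)\|v\|_1. \tag{6}
$$

Since $\|\bar q\|_1\le U^{-1/2}(\sum_j\|q_j\|_1^2)^{1/2}$, we obtain

$$
\|\mathcal Bq\|_\Pi\le\sum_{o\ne\mathsf{live}}|q(o)|+\frac{1+2pW}{\sqrt U}\Big(\sum_j\|q_j\|_1^2\Big)^{1/2}.
$$

The first coefficient is $1\le\Lambda/2$, and the second is at most $1+\Lambda/4\le3\Lambda/4$. Cauchy–Schwarz gives $\|\mathcal Bq\|_\Pi\le\Lambda\|q\|_*$, which proves part 1.

### B.3 Widths

Fix $\theta$ and a step $h\le RL$, the $i$-th of its round. Let $x^\star=(\theta_1,\dots,\theta_{i-1},0,\dots,0)$.

Let $\Phi v$ be the vector $\mathcal B\mathsf L(v)$ computed with $\chi$ replaced by zero at the end of the current round only. The map $\Phi$ is linear, and the argument for (6) gives $\|\Phi v\|_\Pi\le\|v\|_1$. If the register $x$ differs from $x^\star$, then no completion of $x$ equals $\theta$. In that case $\mathcal B\mathsf L(x\cdot\nu)=\Phi(x\cdot\nu)$.

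Consider the subspace

$$
V=\Phi(\mathbb R^{\Sigma'})+\mathcal B\mathsf E(\mathbb R^{\Sigma'})+\operatorname{span}\{\mathcal B\mathbf e_{\mathsf{win}},\ \mathcal B\mathbf e_{\mathsf{end}},\ \mathcal B\mathsf L(x^\star\cdot\nu)\},
$$

which has dimension at most $2|\Sigma'|+3$. At the start of a round $x=x^\star=0$, so the future vector following an entered password lies in $V$.

Every future vector at step $h$ therefore lies in $V$ or has one of the forms $\Phi(x\cdot\nu)$ and $\mathcal B\mathsf E(x\cdot\nu)$. In the last two cases, restrict $x\cdot\nu$ to $\Sigma'$. This produces a point of $V$ within distance $(x\cdot\nu)(\Sigma\setminus\Sigma')$, which equals $\nu(\Sigma\setminus\Sigma')$ by invariance.

For $h>RL$, the same argument applies without the terms involving $\Phi$ and $\mathsf L$. This proves part 2.

### B.4 Sample complexity

Run a successful algorithm for $T$ episodes, and then run its output policy for one more episode. Let $E_\theta$ be the event that $\theta$ is entered during these $T+1$ episodes.

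Until $E_\theta$ occurs, model $\theta$ behaves like the null process with $p=0$. Hence $\Pr_\theta(E_\theta)=\Pr_{\rm null}(E_\theta)$. At most $(T+1)R$ strings are entered, so some $\theta$ has $\Pr_\theta(E_\theta)\le(T+1)R/2^L$.

The last episode earns nothing outside $E_\theta$. Conditionally on the history up to the first entry of $\theta$, it earns at most $V^\star$ in expectation. Its expected reward is thus at most $V^\star\Pr_\theta(E_\theta)$.

Since $\varepsilon\le V^\star/2$, the success guarantee makes this expectation at least $V^\star/3$. Therefore $(T+1)R/2^L\ge1/3$, which proves part 3. ∎

## C Proofs of the lower bounds

### C.1 A bump function that rarely needs many coordinates

**Proposition C.1.** Let $J\ge4$ and $n\ge12J$ be integers. Put $m=2^Jn$, $\beta=(28J)^{-3}$ and $N_t=\sum_{k\le t}\binom mk2^k$. There are functions $G_S:\{\pm1\}^m\to\mathbb R$ for $S\subseteq[m]$, each depending only on the coordinates in $S$, such that $G=\sum_SG_S$ satisfies

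$$
G(\mathbf 1)=1,\qquad G(z)=0\ \text{ whenever }\bar z\le\tfrac12,\qquad\sum_SN_{|S|}^\beta\|G_S\|_\infty\le2^{n-3}.
$$

*Proof.* In this proof $\pi$ denotes the usual constant. Put $b=\beta J$, and note that $b\le3\sqrt b\le1/(48J)$.

**Step 1: A norm.** For $F:\{\pm1\}^m\to\mathbb C$, let $\|F\|_{(b)}$ be the minimum of $\sum_Se^{b|S|}\|F_S\|_\infty$ over decompositions $F=\sum_SF_S$ in which $F_S$ depends only on $S$. This is a norm. It is submultiplicative, because $F_SF'_{S'}$ depends only on $S\cup S'$. For real $F$, taking real parts gives a real minimizer.

We have $N_t\le2^{Jt}(1+2^{1-J})^m\le e^{Jt+2n}$. A minimizing decomposition of $G$ therefore satisfies

$$
\sum_SN_{|S|}^\beta\|G_S\|_\infty\le e^{2\beta n}\|G\|_{(b)}. \tag{7}
$$

**Step 2: The cost of a Fourier mode.** Suppose $0<|\alpha|\le\sqrt b$, and set $r=|\alpha|/\sqrt b\le1$. Split

$$
e^{\mathrm i\alpha z_k}=(1-r)+\big(e^{\mathrm i\alpha z_k}-(1-r)\big).
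$$

The second term has squared modulus $r^2+2(1-r)(1-\cos\alpha)\le r^2+\alpha^2=r^2(1+b)$. Hence

$$
\|e^{\mathrm i\alpha z_k}\|_{(b)}\le1+r\big(e^b\sqrt{1+b}-1\big)\le1+3br\le e^{3\sqrt b|\alpha|}.
$$

For every $\alpha$ we also have the trivial bound $e^b$, which is at most $e^{3\sqrt b|\alpha|}$ when $|\alpha|>\sqrt b$. Take $\alpha=\lambda/m$ and multiply over the $m$ coordinates:

$$
\|e^{\mathrm i\lambda\bar z}\|_{(b)}\le\min\{e^{3\sqrt b|\lambda|},e^{bm}\}\le\exp\Big(\frac{\min\{|\lambda|,m\}}{48J}\Big). \tag{8}
$$

**Step 3: The bump.** For $j=0,\dots,J-1$, let $\lambda_j=2^jn$ and $n_j=\lceil\lambda_j/(12J)\rceil$. Since $n\ge12J$, we have $n_j\le\lambda_j/(6J)$.

Let $\phi$ be the density of a sum of independent uniform variables, with $n_j$ of them on $[-e/\lambda_j,e/\lambda_j]$ for each $j$. It is continuous and supported in $[-e/6,e/6]\subset(-\frac12,\frac12)$. A convolution of even unimodal densities is even and unimodal, so $\phi(0)=\max\phi\ge1$. Its Fourier transform is

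$$
\hat\phi(\lambda)=\prod_{j=0}^{J-1}\Big(\frac{\sin(e\lambda/\lambda_j)}{e\lambda/\lambda_j}\Big)^{n_j}.
$$

Each factor has modulus at most one. For $\lambda_j\le|\lambda|<2\lambda_j$, the $j$-th factor has modulus at most $e^{-n_j}$. For $|\lambda|\ge m=2\lambda_{J-1}$, use the last factor and $n_{J-1}\ge2$. This gives

$$
|\hat\phi(\lambda)|\le
\begin{cases}
1,&|\lambda|<n,\\
e^{-|\lambda|/(24J)},&n\le|\lambda|<m,\\
e^{-m/(24J)}\,m^2/(4\lambda^2),&|\lambda|\ge m.
\end{cases} \tag{9}
$$

**Step 4: Summation.** Set $G(z)=\phi(\bar z-1)/\phi(0)$, which has the first two required properties. Since $\bar z-1\in[-\pi,\pi]$, the absolutely convergent Fourier series of $\phi$ gives

$$
G(z)=\frac1{2\pi\phi(0)}\sum_{\lambda\in\mathbb Z}\hat\phi(\lambda)\,e^{-\mathrm i\lambda}\,e^{\mathrm i\lambda\bar z}.
$$

Apply (8) and (9), together with $\sum_{\lambda\ge m}\lambda^{-2}\le2/m$:

$$
\begin{aligned}
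2\pi\|G\|_{(b)}&\le2n\,e^{n/(48J)}+2\sum_{\lambda\ge1}e^{-\lambda/(48J)}+m\,e^{-m/(48J)}\\
&\le2n\,e^{n/(48J)}+96J+48J\ \le\ 14n\,e^{n/192}.
\end{aligned}
$$

The right side of (7) is thus at most $3n\,e^{n/100}$, which is below $2^{n-3}$ for $n\ge48$. ∎

### C.2 Proof of Theorem 5

Let $m=2^Jn=16L$. Lemma A.2 gives a code with $|\bar z(x)|\le1/2$ for $x\ne0$. Let $\Sigma=\{-1,0,1\}^m$, and let $x$ act by coordinatewise multiplication with $z(x)$.

Take the functions $G_S$ from Proposition C.1, and put $W=2^{n-3}$. For nonempty $S$, give the indicator vector $\mathbf 1_S$ the probability $\nu(\mathbf 1_S)=\|G_S\|_\infty/W$. Put the remaining mass on $\mathbf 1_\emptyset$. Since $\sum_S\|G_S\|_\infty\le W$, this remaining mass is at least $\|G_\emptyset\|_\infty/W$.

For a symbol $\sigma$ with support $S$, let $u(\sigma)=G_S(\sigma)/\nu(\mathbf 1_S)$, with $0/0=0$. This is well defined because $G_S$ reads only the coordinates in $S$. Then $|u|\le W$, and

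$$
\mathbb E_{\sigma\sim\nu}[u(x\cdot\sigma)]=\sum_SG_S(z(x))=\mathbb 1\{x=0\}.
$$

Apply Proposition B.1 to this sketch with $U=1$ and $\Lambda=2$, so that $p=2^{1-n}$.

**Widths.** For $d\le4$ we have $\bar w_d\le1\le2d^{-\beta}$. For $d\ge5$, let $t\le m$ be the largest integer with $2N_t+3\le d$. The set $\Sigma'$ of symbols with support size at most $t$ is invariant and has $N_t$ elements. If $t=m$, then $\bar w_d=0$. Otherwise $N_{t+1}\ge(d-2)/2\ge d/4$, and

$$
\bar w_d\le\sum_{|S|>t}\frac{\|G_S\|_\infty}W\le N_{t+1}^{-\beta}\le2d^{-\beta}.
$$

**Parts (a) and (b).** In (a), $R=1$, $\varepsilon=p/2$ and $2^L=\varepsilon^{-2^{J-4}}$. In (b), $R=2^n$ and $\frac12(1-(1-p)^R)\ge\frac12(1-e^{-2})>0.4$. Both claims follow from part 3 of Proposition B.1.

**Part (c).** Label $\mathsf{live},\mathsf{win},\mathsf{end}$ by $1,2,3$. Label the symbols by $4,5,\dots$ in order of increasing support size. A symbol with support $S$ then has label at most $4N_{|S|}$. After a probe, the $\beta$-th moment is at most

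$$
4^\beta\Big(1+\sum_{S\ne\emptyset}N_{|S|}^\beta\|G_S\|_\infty/W\Big)\le2\cdot4^\beta\le3 .
$$

After any other history, the next label is at most $3$. ∎

### C.3 Proof of Theorem 7

Let $m=\lfloor(d-3)/4\rfloor$, which is at least $d/10$, and take the code from Lemma A.2. For $x\neq0$,

$$
|\bar z(x)|\le\xi:=\min\{1,2\sqrt{L/m}\}\le\frac7{\sqrt{1+d/L}} .
$$

Let $\Sigma$ be the disjoint union of $\Sigma'=[m]\times\{\pm1\}$ and $\mathbb F_2^L$. The group acts by $x\cdot(k,s)=(k,z_k(x)s)$ on $\Sigma'$ and by translation on $\mathbb F_2^L$. Let $\nu$ put mass $(1-\eta)/m$ on each $(k,+1)$ and mass $\eta$ on $0\in\mathbb F_2^L$. Define

$$
u(k,s)=\frac s{1-\eta},\qquad u(x)=-\frac{\bar z(x)\,\mathbb 1\{x\ne0\}}\eta .
$$

Then (3) holds with $W=\max\{2,\xi/\eta\}$.

Apply Proposition B.1 with $U=U_A-1\ge U_A/2$. Since $2|\Sigma'|+3\le d$, we get $\bar w_d\le\eta$. Moreover, $H/(2L)\le R\le H$ and

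$$
p\ge\min\Big\{\frac18,\ \frac{\Lambda\sqrt U\,\eta\sqrt{1+d/L}}{56}\Big\}.
$$

It follows that

$$
\tfrac12\big(1-(1-p)^R\big)\ge\tfrac14\min\{1,pR\}\ge\min\{1,\mathcal E_L\}/640 .
$$

Part 3 of Proposition B.1 completes the proof. ∎

## D Proof of Theorem 8

Throughout this appendix, $\Gamma=\Lambda\sqrt{U_A}$.

### D.1 Marginalization

Fix an action $a^\circ$. For $y\in Y_h$ and $t\in\mathcal U_h$, let $(M_hy)(t)$ be the sum of $y(\tau_{h:H})$ over all futures that begin with $t$ and use $a^\circ$ for every later action. Put $M_{H+1}=1$. Then $M_hy_\theta(\tau_{h-1})=q_\theta(\tau_{h-1})$ in every model.

**Lemma D.1.** For all $y\in Y_h$, we have $\|M_hy\|_*\le\sqrt{U_A}\,\|y\|_\Pi$.

*Proof.* Let $\mathcal T\subseteq\mathcal U_h$ be prefix-free, and let $\pi$ be a policy. Consider the policy that follows $\pi$ until a test in $\mathcal T$ has occurred and then plays $a^\circ$. Using it in the definition of $\|y\|_\Pi$ gives

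$$
\sum_{t\in\mathcal T}\pi(t)\,|(M_hy)(t)|\le\|y\|_\Pi .
$$

Apply this to $\overline{\mathcal U}_h$ to bound the second term of $\|\cdot\|_*$. Apply it to the tests with each fixed action sequence to bound the first. ∎

### D.2 Decoupling with a residual

**Proposition D.2.** Let $(\theta,y)$ be a finitely supported random pair, with $y$ in the unit ball of a normed space. Suppose $\mathbb E\operatorname{dist}(y,V)\le\eta$ for some $\eta>0$ and a subspace $V$ of dimension at most $d$. Let $f_\theta\le\|\cdot\|$ be seminorms, and let $k\ge1$ be an integer.

Let $y'$ be an independent copy of $y$, and let $\mathcal G$ be a set of indices $\theta$ satisfying $\mathbb E_{y'}f_\theta(y')\le\eta^{2k}$. Then

$$
\mathbb E\big[\mathbb 1\{\theta\in\mathcal G\}f_\theta(y)\big]\le6\eta\sqrt{e(1+d/k)} .
$$

*Proof.* Let $x=x(y)$ be a nearest point to $y$ in $V$, and let $g=\|y-x\|+\eta$. Then $g\ge\eta$ and $\mathbb Eg\le2\eta$. Write $\tilde{\mathbb E}$ for expectation over $y$ reweighted by $g/\mathbb Eg$.

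For fixed $\theta\in\mathcal G$, the bound $f_\theta(y)\le1$ gives

$$
\tilde{\mathbb E}\big(f_\theta(y)/g\big)^{2k}\le\eta^{-2k}\,\mathbb E_{y'}f_\theta(y')\le1 .
$$

Since $f_\theta(x)\le f_\theta(y)+g$, Minkowski's inequality yields

$$
\tilde{\mathbb E}f_\theta(x/g)^{2k}\le2^{2k}. \tag{10}
$$

Choose coordinates on $V$ and put $\psi=(x/g)^{\otimes k}$. These tensors span a space of dimension at most $D=\binom{d+k-1}k\le(e(1+d/k))^k$. Let $C=\tilde{\mathbb E}\psi\psi^\top$ and $\ell=(\psi^\top C^\dagger\psi)^{1/(2k)}$. Then $\tilde{\mathbb E}\ell^{2k}=\operatorname{rank}C\le D$.

Fix $\theta\in\mathcal G$ and a point $y_0$ in the support, with associated $x_0,g_0,\psi_0,\ell_0$. By Hahn–Banach, there is a linear functional $\varphi$ on $V$ with $|\varphi|\le f_\theta$ and $\varphi(x_0)=f_\theta(x_0)$. The vector $\psi_0$ lies in the range of $C$, so Cauchy–Schwarz and (10) give

$$
f_\theta(x_0/g_0)^k=\langle\varphi^{\otimes k},\psi_0\rangle\le\ell_0^k\big(\tilde{\mathbb E}\varphi(x/g)^{2k}\big)^{1/2}\le(2\ell_0)^k .
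$$

Thus $f_\theta(y)\le g(1+2\ell)$ on the support, simultaneously for all $\theta\in\mathcal G$. The right side has expectation at most $2\eta(1+2D^{1/(2k)})\le6\eta D^{1/(2k)}$. ∎

### D.3 Performance decomposition over blocks

We verify (4). Fix a joint law $\mu$ of $(\theta,\pi)$, and let $\bar\pi$ be the mixture policy given by its second marginal. Fix a reference model $\bar\theta$, and write $\bar{\mathbb P}$ and $\bar y$ for its probabilities and future vectors.

Choose steps $1=h_1<\dots<h_{R+1}=H+1$ with gaps at most $L$, where now $R=\lceil H/L\rceil\le2H/L$.

For a model $\theta$, let $Q_h=\mathcal B^\theta_{H:h}M_h$, and let $Q_{H+1}=1$. The operator $Q_h$ fixes every future vector of $\theta$. By Lemma D.1, its norm on $Y_h$ is at most $\Gamma$.

Fix a block $(h,h')=(h_j,h_{j+1})$. Let $Q_{h,h'}$ act on $y\in Y_h$ by applying $Q_{h'}$ to each slice $y(\tau_{h:h'-1},\cdot)$. This operator also fixes the future vectors of $\theta$, since their slices are multiples of future vectors of $\theta$. Its norm is at most $\Gamma$, because

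$$
\|y\|_\Pi=\max_\pi\sum_{\tau_{h:h'-1}}\pi(\tau_{h:h'-1})\,\|y(\tau_{h:h'-1},\cdot)\|_\Pi .
$$

Hence the seminorm $f_{\theta,j}(y)=\|(Q_h-Q_{h,h'})y\|_\Pi$ is at most $2\Gamma\|y\|_\Pi$, and it vanishes on the future vectors of $\theta$.

Define $Z_h(\tau_H)=\bar{\mathbb P}(\tau_{h-1})\,[Q_h\bar y(\tau_{h-1})](\tau_{h:H})$. Then $Z_{H+1}=\bar{\mathbb P}$, and

$$
Z_{h'}(\tau_H)=\bar{\mathbb P}(\tau_{h-1})\,[Q_{h,h'}\bar y(\tau_{h-1})](\tau_{h:H}).
$$

Let $F=\bar{\mathbb P}-\mathbb P_\theta\in Y_1$, so that $Z_1-\mathbb P_\theta=Q_1F$. Telescoping over the blocks gives, for every $\pi$,

$$
2D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P^\pi_{\bar\theta})\le\Lambda\|M_1F\|_1+\sum_{j=1}^R\mathbb E^\pi_{\bar\theta}\,f_{\theta,j}(\bar y(\tau_{h_j-1})). \tag{11}
$$

### D.4 Bounding the errors by exploration

For each $j\in[R]$, list the policies that follow $\bar\pi$ before step $h_j$ and then play one of the following:

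- a sequence in $\mathcal U_{A,h_j}$;
- a sequence in $\mathcal A^{h_{j+1}-h_j}$, followed by a sequence in $\mathcal U_{A,h_{j+1}}$.

Each policy plays $a^\circ$ afterwards. The full list has at most $K=2HA^LU_A$ entries. Let $\pi_{\exp}$ be their uniform mixture, which does not depend on $\bar\theta$. Put $\Delta_\theta=D_{\rm TV}(\mathbb P_\theta^{\pi_{\exp}},\mathbb P_{\bar\theta}^{\pi_{\exp}})$. By linearity, the total variation distances under the listed policies sum to at most $K\Delta_\theta$.

Fix a block $(h,h')=(h_j,h_{j+1})$. Since $f_{\theta,j}$ vanishes on the future vectors of $\theta$,

$$
\begin{aligned}
\bar{\mathbb P}(\tau_{h-1})\,f_{\theta,j}(\bar y(\tau_{h-1}))&=f_{\theta,j}(F(\tau_{h-1},\cdot))\\
&\le\Lambda\|M_hF(\tau_{h-1},\cdot)\|_1+\Lambda\sum_{\tau_{h:h'-1}}\|M_{h'}F(\tau_{h'-1},\cdot)\|_1 .
\end{aligned}
$$

Multiply by $\bar\pi(\tau_{h-1})$, sum over $\tau_{h-1}$, and group the terms by their action sequence from step $h$ onward. Each group sums absolute probability differences of disjoint events under one listed policy. It is therefore at most twice the total variation distance under that policy. The same reasoning applies to $M_1F$, and we obtain

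$$
\mathbb E^{\bar\pi}_{\bar\theta}f_{\theta,j}(\bar y(\tau_{h_j-1}))\le2\Lambda K\Delta_\theta,\qquad\Lambda\|M_1F\|_1\le2\Lambda K\Delta_\theta . \tag{12}
$$

Let $\mathcal G=\{\theta:\Delta_\theta\le\eta^{2L}/K\}$. Draw $(\theta,\pi)\sim\mu$, then draw $\tau_{h_j-1}\sim\mathbb P^\pi_{\bar\theta}$, and set $y=\bar y(\tau_{h_j-1})$. The marginal law of this history is $\mathbb P^{\bar\pi}_{\bar\theta}$.

By (12) and $w_d(\bar\theta)\le\eta$, Proposition D.2 applies to the seminorms $f_{\theta,j}/(2\Gamma)$ with $k=L$. Substituting into (11) gives

$$
\mathbb E_\mu\big[\mathbb 1\{\theta\in\mathcal G\}D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)\big]\le\Gamma\eta+6R\,\Gamma\eta\sqrt{e(1+d/L)}\le24\,\mathcal E_L .
$$

Now take $\gamma=K^2\eta^{-4L}$. For $\theta\notin\mathcal G$,

$$
D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)\le1\le\gamma\Delta_\theta^2\le\gamma D_{\rm H}^2(\mathbb P_\theta^{\pi_{\exp}},\mathbb P_{\bar\theta}^{\pi_{\exp}}).
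$$

Thus (4) holds with $\zeta=24\,\mathcal E_L$. Apply Theorem A.1 with

$$
T=\big\lceil60\gamma\eta^{-1}\big(\log|\Theta|+2\log(1/\delta)+3\big)\big\rceil .
$$

The estimation error is at most $144\,\mathcal E_L+\eta\le145\,\mathcal E_L$. Total rewards lie in $[0,1]$, so an optimal policy of $\hat\theta$ loses at most twice this amount. ∎

## E Proof of Proposition 4

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/(24H)$, and fix $\mu$, $\bar\pi$ and $\bar\theta$ as in Appendix D.3. Let $\omega_h^\pi$ be the law of $o_h$ under $\bar\theta$ and $\pi$.

Marginalizing to the first observation is a contraction from $Y_h$ to $\ell_1(\mathcal O)$. So there is a subspace of dimension at most $d$ in which every $\omega_h^\pi$ has an $\eta$-approximant, necessarily of norm at most $2$.

Take an Auerbach basis $(v_i)$ of this subspace and set $c=2\sum_i|v_i|$. Then $\|c\|_1\le2d$, and $c$ dominates every approximant coordinatewise. The truncation $\tilde\omega_h^\pi=\min\{\omega_h^\pi,c\}$ therefore loses mass at most $\eta$.

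For $1\le h<H$, define

$$
e_{\theta,h}(o)=\max_aD_{\rm TV}\big(\mathbb P_{\theta,h}(\cdot\mid o,a),\ \mathbb P_{\bar\theta,h}(\cdot\mid o,a)\big).
$$

Let $\pi_h$ follow $\bar\pi$ before step $h$ and act uniformly from then on, and let $\pi_0=\bar\pi$. Write $X_h=\mathbb E_\mu D_{\rm H}^2(\mathbb P_\theta^{\pi_h},\mathbb P_{\bar\theta}^{\pi_h})$.

The conditioning inequality $\mathbb E_{X\sim P}D_{\rm H}^2(P_{Y|X},Q_{Y|X})\le2D_{\rm H}^2(P_{XY},Q_{XY})$ (CBM, Lemma A.1) gives $\mathbb E_\mu\langle\omega_h^{\bar\pi},e_{\theta,h}^2\rangle\le2AX_h$. We also have $\mathbb E_\mu\tilde\omega_h^\pi(o)^2\le c(o)\,\omega_h^{\bar\pi}(o)$. By Cauchy–Schwarz over the support of $\omega_h^{\bar\pi}$,

$$
\mathbb E_\mu\langle\omega^\pi_h,e_{\theta,h}\rangle\le\eta+\Big(\sum_o\frac{\mathbb E_\mu\tilde\omega_h^\pi(o)^2}{\omega_h^{\bar\pi}(o)}\Big)^{1/2}(2AX_h)^{1/2}\le\eta+2\sqrt{dAX_h}.
$$

Let $\pi_{\exp}$ be the uniform mixture of $\pi_0,\dots,\pi_{H-1}$, and let $\bar X$ be the average of $X_0,\dots,X_{H-1}$. The total variation distance between the two models is at most the initial error plus the sum of the expected one-step errors. The initial error has mean at most $\sqrt{X_0}$, so

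$$
\mathbb E_\mu D_{\rm TV}(\mathbb P_\theta^\pi,\mathbb P_{\bar\theta}^\pi)\le H\eta+2H\sqrt{dA\bar X}\le H\eta+\frac{dAH^2}\gamma+\gamma\bar X .
$$

With $\gamma=48dAH^2/\varepsilon$, this is (4) with $\zeta=\varepsilon/16$. Theorem A.1 then gives estimation error at most $\varepsilon/2$ within the stated number of episodes, and an optimal policy of the estimate is $\varepsilon$-optimal. ∎
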